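# The Price of Zero-Sum Noise in Non-Convex Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning (DL), nodes train a common model by exchanging local models with their neighbors. Zip-DL (Biswas et al.) protects these exchanges with noise that sums to zero, so that gossip leaves the average model unchanged. This paper studies what the design can achieve on smooth non-convex losses, against one curious node in an $n$-node expander. We show that:

- *(i)* From a public initial model, the best worst-case squared gradient norm of a private run is $(1+o(1))LR/\ln n$, where $L$ is the smoothness and $R$ bounds the initial suboptimality. Zip-DL then needs exponentially more nodes than local differential privacy for the same accuracy, whatever post-processing is applied.
- *(ii)* If each node instead draws its initial model secretly at random, the error becomes polynomially small in $n$, although all later noise cancels exactly.

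## 1 Introduction

Decentralized learning keeps data on the devices that own it, but the models they exchange reveal information about that data. Independent noise gives local differential privacy (DP) at a high cost in accuracy. Zip-DL [1] seeks to avoid this cost by making the noises each node sends sum to zero.

Biswas et al. prove convergence for strongly convex losses, and conjecture an extension to non-convex losses such as those in their experiments. They also bound the loss of *pairwise network differential privacy* (PNDP). That bound grows at least like $2^T$ over $T$ iterations, and it assumes that the gradient at a Gaussian point is Gaussian. This leaves open whether Zip-DL can be private and accurate at once on non-convex losses.

**Table 1.** Worst-case squared gradient norm at a fixed privacy level. The last two rows take $8\ln n\le d\le n^{o(1)}$.

| Approach | Uncancelled noise | Error |
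|---|---|---|
| Local DP (via [5]) | every round | $O(\sqrt{d/n})$ |
| Graph-homomorphic noise [4] | none | bound does not vanish |
| Zip-DL, analysis of [1] | none | not covered |
| **Zip-DL, public start** | none | $(1+o(1))LR/\ln n$, tight |
| **Zip-DL, secret start** | once | $O(n^{-1/60})$, for Lipschitz Hessians |

Our contributions are the following.

- We prove the conjectured non-convex convergence on regular graphs, and a PNDP bound without the Gaussian-gradient assumption.
- We prove a lower bound that matches the resulting trade-off, including its leading constant.
- We show that a secret initialization removes this barrier. One uncancelled noise vector per node, together with the zero-sum noise, protects polynomially many adaptive gradient steps.

Sections 2 and 3 set up the model and the algorithm, and Section 4 treats convergence. Sections 5 and 6 treat privacy from a public and a secret start. Section 7 reviews earlier work and Section 8 concludes. Full proofs are in the appendices.

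## 2 Preliminaries

### 2.1 Decentralized learning

Node $a\in[n]$ holds a data distribution $\mathcal D_a$. The objective on $\mathbb R^d$ is $f=\frac1n\sum_af_a$, where $f_a(x)=\mathbb E_{\xi\sim\mathcal D_a}F(x;\xi)$.

**Assumption 1** (Admissible loss). For all $x,\xi,\xi'$, the map $\nabla F(\cdot;\xi)$ is $L$-Lipschitz, and
$$\|\nabla F(x;\xi)-\nabla F(x;\xi')\|\le\Delta,\qquad F(0;\xi)-\inf F(\cdot;\xi)\le R.$$

Write $x_a^t$ for the local models and $\bar x^t$ for their average. The error of a run is
$$\mathrm{Err}=\max\Big\{\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2,\ \frac1{nT}\sum_{t<T}\sum_a\mathbb E\|\nabla f(x_a^t)\|^2\Big\}.$$

### 2.2 Gossip averaging

The graph is regular, with closed neighborhoods $\Gamma_a\ni a$ of size $k\ge3$. The gossip matrix has $W_{av}=1/k$ for $v\in\Gamma_a$, and $\Pi$ denotes the projection onto constant vectors.

**Assumption 2** (Expander). For some $p,\lambda\in(0,1]$, we have $\|W-\Pi\|^2\le1-p$, and deleting any one node leaves a graph of algebraic connectivity at least $\lambda$.

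The experiments of [1] use degree 6. A random 6-regular graph satisfies Assumption 2 with high probability, with $p=1/3$ and $\lambda=1/2$ [18, 19].

Both assumptions hold throughout. Asymptotic notation treats $k,p,\lambda,L,\Delta,R$ as fixed.

### 2.3 Threat model

The attacker is one honest-but-curious node $v$. Its *view* consists of its own data and randomness and all messages it receives. Two datasets are *adjacent* at $a$ if they differ only in $\mathcal D_a$.

Following [2], a run is $(\varepsilon,\delta)$-PNDP if, for all $v\ne a$ and all datasets adjacent at $a$, the two laws of $v$'s view satisfy $P(B)\le e^\varepsilon P'(B)+\delta$ for every event $B$. If their Rényi divergence is at most $\alpha\rho$ for every order $\alpha>1$, this holds with $\varepsilon=\rho+2\sqrt{\rho\ln(1/\delta)}$ [6].

## 3 Zip-DL and Its Noise

### 3.1 Description

A *configuration* is a stepsize $\gamma$, a horizon $T$ and a noise level $s$. In round $t$, node $a$ samples $\xi_a^t\sim\mathcal D_a$ and computes $G_a^t=\nabla F(x_a^t;\xi_a^t)$ and $y_a^t=x_a^t-\gamma G_a^t$. It draws independent $Y_{a\to u}\sim\mathcal N(0,ks^2I_d)$ and sends
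$$y_a^t+Y_{a\to u}-\frac1k\sum_{j\in\Gamma_a}Y_{a\to j}$$
to each $u\in\Gamma_a$. Each node's next model is the mean of the $k$ messages it receives. The parameter $\varsigma$ of [1] equals $s\sqrt k/\gamma$.

With a *public start*, all $x_a^0=0$. With a *secret start*, each node privately draws $x_a^0\sim\mathcal N(0,s^2I_d)$.

### 3.2 Core properties

Stacking nodes as rows gives $X^{t+1}=W(X^t-\gamma G^t)+E^t$, where $E^t$ is the averaged noise. Split $X^t=U^t+N^t$, with $N^0=X^0$ and $N^{t+1}=WN^t+E^t$. Then $N$ is independent of the samples. The mean row of $U^t$ satisfies $\bar u^0=0$ and $\bar u^{t+1}=\bar u^t-\gamma\bar G^t$. Let $\|X\|_*=\|X\|_F/\sqrt n$.

**Lemma 1** (Noise and consensus).

(a) The columns of $E^t$ are independent centered Gaussians with covariance $s^2(I-W^2)$. Those of $N^t$ have covariance $s^2(I-W^{2t})$ from a public start and $s^2I$ from a secret start.

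(b) If $\gamma L\le p/4$ and $\|N^t\|_*\le C$ for all $t\le T$, then $\|U^t-\Pi U^t\|_*\le\frac{4\gamma}p(\Delta+LC)$. The same holds for the norm $(\mathbb E\|\cdot\|_*^2)^{1/2}$.

## 4 Convergence on Non-Convex Losses

**Theorem 2** (Convergence). If $\gamma L\le p/4$, then from either start
$$\sqrt{\mathrm{Err}}\le\sqrt{\frac R{(1-\gamma L/2)\gamma T}}+\Delta\sqrt{\frac{\gamma L}n}+\frac{12\gamma L\Delta}p+6Ls\sqrt d .$$

The noise enters only through $s^2d=\gamma^2d\varsigma^2/k$, which depends on neither $n$ nor $p$. The corresponding term in the consensus recursion of [1] is $\gamma^2dn(k-1)^2\varsigma^2$.

**The local baseline.** Decentralized SGD with gradient variance $\sigma^2$ has error $O\big(\sigma/\sqrt{nT}+((\sigma+1)/T)^{2/3}\big)$ at the average model [5]. Local DP at a fixed level requires only $\sigma^2=O(dT)$. Letting $T$ grow gives error $O(\sqrt{d/n})$.

## 5 Pairwise Network Differential Privacy from a Public Start

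### 5.1 Equivalent system

Fix the attacker $v$. Let $\mathcal H$ be the set of the other $m=n-1$ nodes. For each neighbor $b$ of $v$, create an *inbox* $b^*$ that stores $1/k$ times the last message from $b$ to $v$. A *slot* is an honest node or an inbox.

Let $S_b$ be $\Gamma_b$ with $v$ replaced by $b^*$, and put $\Lambda_{ib}=\frac1k\mathbf 1\{i\in S_b\}$ for $b\in\mathcal H$. The slot contents evolve as
$$z^{t+1}=\Lambda y^t+q^t+\tilde E^t.\tag{1}$$
Here $q^t$ is the contribution of $v$'s messages, a function of its own randomness and of past inboxes. The matrix $\tilde E^t$ is the noise of the honest nodes, and its columns are independent $\mathcal N(0,\Sigma)$. The columns of $\Lambda$ sum to one, and $\|\Lambda\|\le1$. Arrays indexed by $\mathcal H$ are extended by zero to the inboxes.

**Lemma 3** (Hidden noise). With $\nu^2=\lambda s^2/(3k^2)$, we have $\nu^2(I-\Pi)\preceq\Sigma\preceq s^2(I-\Pi)$.

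The honest noise can therefore mask any change of the slots that preserves their sum.

### 5.2 Privacy analysis

**Theorem 4** (Privacy). On adjacent datasets, the Rényi divergence of order $\alpha$ between the views is at most $\alpha\rho$, where
$$\rho=\frac{T\Delta^2}{2\nu^2}\Big(\gamma+\frac{(1+\gamma L)^T}{(n-1)L}\Big)^2.$$

The exponential term is harmless until $\gamma LT$ approaches $\ln n$. The next result shows that no analysis can extend this horizon at a useful noise level.

### 5.3 A matching lower bound

An *output rule* is a possibly randomized map from the entire execution (all models, messages and gradients) to a point $\hat x$. It has no other access to $F$. Best iterates, time averages and exact global averages are all output rules.

**Theorem 5** (Lower bound). Fix $\eta\in(0,1)$ and let $n$ be large. For every public-start configuration with $d\ge4\ln(nT)$, at least one of the following holds.

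1. For some admissible loss and two datasets adjacent at a node $a$, another node tells the datasets apart with error probability at most $\eta$ on each.
2. For every output rule, there are an admissible loss and a dataset on which, with probability at least $1-\eta$,
$$\|\nabla f(\hat x)\|^2\ge(1-\eta)\frac{LR}{\ln n}.$$

The losses are $C^\infty$, with gradients $o(1)$ and third derivatives $O(\ln^{1/4}n)$. In particular, clipping at a fixed threshold never acts on them.

*Sketch of proof.* Large noise makes every node miss a small ball containing all near-stationary points. For small noise, place the start on a long, gently sloping quadratic ridge. On the ridge the noise cancels in the average gradient as well as in the average model. One node's data displaces the average sideways by about $1/n$, and each step multiplies the displacement by $1+\gamma L$. So either the run stops before the slope ends, or all nodes fall to the side chosen by that node's data. ∎

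**Corollary 6** (Optimal trade-off). Fix $\varepsilon>0$ and $\delta\in(0,1)$, and let $8\ln n\le d\le n^{o(1)}$. Consider the public-start configurations with $T\le e^{d/4}/n$ that are $(\varepsilon,\delta)$-PNDP for all admissible losses. The infimum of their worst-case errors is $(1+o(1))LR/\ln n$.

*Proof.* For small $\eta$ we have $1-\eta>e^\varepsilon\eta+\delta$, which excludes alternative 1 of Theorem 5. Applying alternative 2 to a uniformly chosen $\bar x^t$ gives the lower bound.

For the upper bound take $s=1/(d\ln n)$, $\gamma=s^5$ and $T=\lfloor\ln(n\gamma)/(\gamma L)\rfloor=n^{o(1)}$. Then $(1+\gamma L)^T\le n\gamma$, so Theorem 4 gives $\rho=O(s^3\ln n)\to0$. Also $\gamma LT=(1-o(1))\ln n$, and the last three terms in Theorem 2 are $O(1/\ln n)$. ∎

**Remark.** The proof uses bounded degree and expansion only to handle large stepsizes. If $\gamma L\le p/4$, a weaker condition than that of [1], Theorem 5 holds on every connected regular graph with an extra factor $7/8$. To see this, take $h=1/4$ in Appendix C and omit Case 2.

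## 6 Privacy from a Secret Start

A random start clearly hides the displacement on a single ridge. But a loss can first contract the initial randomness away and then lead the nodes onto a ridge, and it can do so repeatedly. Privacy nevertheless holds for all losses with bounded third derivatives.

**Theorem 7** (Secret start). Let $K$ be a sufficiently large integer, $d\le K$ and $n\ge K^{60}$. Let $F$ be admissible and $C^3$, with $\|\nabla^3F\|\le K$ as a trilinear form. Then Zip-DL with a secret start and
$$\gamma=K^{-8},\qquad T=K^9,\qquad s=K^{-1}$$
is $(1/K,e^{-K})$-PNDP and has $\mathrm{Err}=O(1/K)$.

For $K=\lfloor n^{1/60}\rfloor$, this class contains the losses of Theorem 5, so the two starts are exponentially separated. The exponent $1/60$ is not optimized.

*Sketch of proof.* Hessians are symmetric, so a direction cannot contract and later expand unless the Hessian changes along the trajectory. The nodes form a Gaussian cloud around that trajectory. Wherever the Hessian changes, different nodes therefore see different Hessians. The zero-sum noise then no longer cancels in their gradients, and it gives the average fresh randomness in the directions that need it. We express this as a lower bound on a Gram matrix and derive privacy by integration by parts. ∎

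## 7 Related Work

**Zero-sum noise.** Locally balanced perturbations go back to Gade and Vaidya [3]. The closest non-convex result is by Vlaski and Sayed [4]. For bounded gradients and Laplace noise of scale $b$, they state privacy loss $O(\gamma T^2/b)$ and error $O(1/(\gamma T)+b^2+\gamma)$. At fixed privacy, this error bound does not tend to zero.

Nozari et al. [7] show that private consensus cannot converge to the exact average. That obstruction concerns a perturbation of size $1/n$, whereas Theorem 5 forces a squared gradient norm of order $1/\ln n$.

**Partly cancelling noise.** DECOR [8] matches the central-DP trade-off for strongly convex losses by adding uncancelled noise in every round. IncA [9] uses one uncancelled vector per party to protect a single average. Theorem 7 uses one such vector for an entire training run.

**Privacy accounting.** Matrix-factorization and Toeplitz methods [10, 11] account for linear observations of gradients and noise. As [11] points out, their adaptive guarantees need not cover gradients evaluated at states the attacker does not see. Theorems 4 and 7 cover such gradients.

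**Techniques.** The expansion factor $1+\gamma L$ is standard in stability analysis [12], and [13] designs non-convex losses to defeat hidden-state amplification. Theorem 4 uses a noise-shifting coupling in the spirit of [14]. Theorem 7 follows the integration-by-parts scheme of Malliavin calculus [15]. Lemma 10 is a classical change-of-variables estimate [16], and the summation by parts in Lemma 8 is a discrete form of an identity familiar from [17].

## 8 Conclusion

From a public start, exact noise cancellation limits private non-convex learning with Zip-DL to error $(1+o(1))LR/\ln n$. A secret start gives a polynomial rate with no extra communication. These are worst-case asymptotic results for a constant stepsize, a common noise level and one curious node. The optimal secret-start exponent remains open, as does whether that variant can match local DP.

## A Core Properties and Convergence

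**Proof of Lemma 1.** (a) In each coordinate,
$$\mathrm{Cov}(E_u,E_w)=\frac{ks^2}{k^2}\sum_{a\in\Gamma_u\cap\Gamma_w}\Big(\mathbf 1_{u=w}-\frac1k\Big)=s^2(I-W^2)_{uw}.$$
The covariances of $N^t$ follow by induction.

(b) Let $D_t=\|U^t-\Pi U^t\|_*$. We have $U^{t+1}=W(U^t-\gamma G^t)$ and $\|G_a^t-\nabla f(\bar u^t)\|\le\Delta+L\|x_a^t-\bar u^t\|$. Since $W-\Pi$ annihilates constants,
$$D_{t+1}\le(1-p/2)\big((1+\gamma L)D_t+\gamma(\Delta+LC)\big).$$
If $D_t\le D:=\frac{4\gamma}p(\Delta+LC)$, the right side is at most $(1-p/2)(1+p/2)D\le D$. By Minkowski's inequality, the same induction works in mean square. ∎

**Proof of Theorem 2.** Put $e=4\gamma L\Delta/p+2Ls\sqrt d$. Lemma 1 gives $L^2\,\mathbb E\frac1n\sum_a\|x_a^t-\bar u^t\|^2\le e^2$. Hence $h^t=\frac1n\sum_a\nabla f_a(x_a^t)$ satisfies $\mathbb E\|h^t-\nabla f(\bar u^t)\|^2\le e^2$.

Given the past, $\bar G^t$ has mean $h^t$ and variance at most $\Delta^2/n$. Smoothness yields
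$$\mathbb Ef(\bar u^{t+1})\le\mathbb Ef(\bar u^t)-\gamma\,\mathbb E\langle\nabla f(\bar u^t),h^t\rangle+\frac{\gamma^2L}2\Big(\mathbb E\|h^t\|^2+\frac{\Delta^2}n\Big).$$
Let $\Phi^2=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar u^t)\|^2$. Summing over $t$ and using $f(0)-\inf f\le R$,
$$\Big(1-\frac{\gamma L}2\Big)\Phi^2-(1+\gamma L)e\,\Phi\le\frac R{\gamma T}+\frac{\gamma L}2\Big(e^2+\frac{\Delta^2}n\Big).$$
An inequality $A\Phi^2-B\Phi\le C$ implies $\Phi\le B/A+\sqrt{C/A}$. As $\gamma L\le1/4$,
$$\Phi\le\sqrt{\frac R{(1-\gamma L/2)\gamma T}}+2e+\Delta\sqrt{\frac{\gamma L}n}.$$
Finally, $\sqrt{\mathrm{Err}}\le\Phi+e$. ∎

## B Privacy from a Public Start

**Proof of Lemma 3.** For a vector $z$ on the slots,
$$z^\top\Sigma z=\frac{s^2}{k^2}\sum_{b\in\mathcal H}\sum_{\{i,j\}\subset S_b}(z_i-z_j)^2 .$$
This vanishes on constants and is at most $\frac{s^2}k\sum_b\sum_{i\in S_b}z_i^2\le s^2\|z\|^2$.

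For the lower bound, let $c$ be the mean of $z$ over $\mathcal H$. Keeping only the pairs $\{b,i\}$ above and using Assumption 2,
$$\|z-\Pi z\|^2\le3\sum_{b\in\mathcal H}(z_b-c)^2+2\sum_{b\sim v}(z_b-z_{b^*})^2\le\frac{3k^2}{\lambda s^2}\,z^\top\Sigma z.\qquad∎$$

**Proof of Theorem 4.** Condition on the initial models, the attacker's randomness and the samples of both runs, taken equal away from $a$. We shift the noise of the second (primed) run so that its inboxes equal those of the first.

Write $y'^t-y^t=\beta^t+\mathbf 1_ac^t$, where
$$\beta_b^t=x_b'^t-x_b^t-\gamma\big(\nabla F(x_b'^t;\xi_b^t)-\nabla F(x_b^t;\xi_b^t)\big),\qquad\|c^t\|\le\gamma\Delta.$$
Let $P$ be $W$ restricted to $\mathcal H$, with each weight $W_{bv}$ moved to the diagonal. It is doubly stochastic. Shift $\tilde E^t$ by
$$\zeta^t=(P-\Lambda)\beta^t+\big(\tfrac1m\mathbf 1_{\mathcal H}-\Lambda\mathbf 1_a\big)c^t.$$
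This shift is determined by the past and sums to zero over the slots. By (1) and induction, the inboxes agree and $x'^{t+1}-x^{t+1}=P\beta^t+\frac1m\mathbf 1_{\mathcal H}c^t$.

Thus $M_t=\max_b\|x_b'^t-x_b^t\|$ satisfies $M_{t+1}\le(1+\gamma L)M_t+\gamma\Delta/m$. It follows that $\max_b\|\beta_b^t\|\le\Delta(1+\gamma L)^T/(mL)$ for $t<T$. Moreover
$$(P-\Lambda)\beta^t=\frac1k\sum_{b\sim v}(\mathbf 1_b-\mathbf 1_{b^*})\beta_b^t,\qquad\big\|\tfrac1m\mathbf 1_{\mathcal H}-\Lambda\mathbf 1_a\big\|^2\le\frac1m+\frac1k\le1,$$
so $\|\zeta^t\|_F\le\max_b\|\beta_b^t\|+\gamma\Delta$.

By Lemma 3, each shift costs Rényi divergence at most $\alpha\sup\|\zeta^t\|_F^2/(2\nu^2)$. These costs add under adaptive composition [6]. Passing to the view and averaging over the conditioned variables preserves the bound. ∎

## C Proof of the Lower Bound

Dividing $F$ by $L$ and multiplying $\gamma$ by $L$, we may assume $L=1$. Set $h=\min(\eta,p/4)$, $J=\lceil2/\eta\rceil$, and
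$$r=(\ln n)^{-1/4},\qquad s_0=\frac r{8\sqrt{\ln(nT)}},\qquad g^2=\Big(1-\frac\eta2\Big)\frac{\ln(1+h)}h\,\frac R{\ln n}.$$
Then $g^2\ge(1-\eta)R/\ln n$ and $g=o(r)$.

We obtain alternative 2 from the following observation. Suppose that $J$ instances have pairwise disjoint sets $\{\|\nabla f\|<g\}$, and that with shared randomness their executions coincide with probability $1-o(1)$. The common output lies in at most one of these sets. On some instance it therefore lies in the corresponding set with probability at most $1/J+o(1)\le\eta$.

### C.1 Large noise

**Case 1: $s>s_0$.** Fix two smooth functions:

- $\vartheta$, with $\vartheta(u)=u^2/4$ on $[0,1]$, $0\le\vartheta''\le1/2$, and $\vartheta''=0$ on $[2,\infty)$;
- $\chi$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$.

With $\varrho=r/32$ and $y=x/\varrho-e_1$, define the data-independent losses
$$F_j(x)=\varrho^2\vartheta(\|y\|)+4jg\varrho\,y_1\chi(\|y\|^2),\qquad j=1,\dots,J.$$
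The second term has Hessian $O(g/r)=o(1)$. The losses are therefore admissible for large $n$, with gradients $O(r)$ and third derivatives $O(1/r)$.

They agree outside the open ball $\mathcal B=\{x:\|y\|<1\}$, and there their gradients have norm at least $\varrho/2\ge g$. On $\mathcal B$, the loss $F_j$ is $\frac14$-strongly convex with minimizer $(\varrho-8jg)e_1$. So $\{\|\nabla F_j\|<g\}$ lies in the open ball of radius $4g$ around that point, and these sets are disjoint.

The start is outside $\mathcal B$. Given the past, each later local model is Gaussian with covariance $s^2(1-1/k)I\succeq\frac12s_0^2I$. A Gaussian vector $Z$ with identity covariance and any mean satisfies $\mathbb Ee^{-\|Z\|^2}\le3^{-d/2}$. By Markov's inequality, each model lies in $\mathcal B$ with probability at most
$$e^{2\varrho^2/s_0^2}\,3^{-d/2}=(nT)^{1/8}3^{-d/2}\le(nT)^{-2}.$$
With probability at least $1-1/n$, no model enters $\mathcal B$ and the executions coincide. Alternative 2 holds.

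### C.2 Small noise

Fix two more smooth functions:

- $\phi$, even, with $\phi(u)=-u^2/2$ on $[-2,2]$, $|\phi''|\le1$, and $\phi'=1$ on $[10,\infty)$;
- $\psi$, convex, with $\psi=0$ on $(-\infty,0]$ and $\psi'=2$ on $[1,\infty)$.

Put $\ell=r+g\frac h{\ln(1+h)}\ln(2n+1)$. For $\xi\in\{-1,0,1\}$ and $j=1,\dots,J$, define
$$F_j(x;\xi)=r^2\phi(x_1/r)-\frac r2\xi x_1-gx_2+gr\,\psi\Big(\frac{x_2-\ell}r-j\Big).$$
For large $n$ these losses are $1$-smooth, and their gradients at different samples differ by at most $r\le\Delta$. Their gradients are $O(r)$ and their third derivatives are $O(1/r)$. They are admissible because
$$F_j(0;\xi)-\inf F_j(\cdot;\xi)\le O(r^2)+g\big(\ell+(J+1)r\big)=(1-\eta/2+o(1))R .$$
We have $|\partial_2F_j|=g$ unless $x_2\in(\ell+jr,\ell+(j+1)r)$, so the sets $\{\|\nabla f\|<g\}$ are disjoint.

Node $a$ holds the single sample $\xi=\pm1$, and every other node holds $0$.

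**Case 2: $s\le s_0$ and $\gamma>h$.** Consider the first message from $a$ to a neighbor. Its first coordinate is Gaussian with mean $\xi\gamma r/2$ and variance at most $ks_0^2$. Its sign differs from $\xi$ with probability at most $n^{-8h^2/k}$. Alternative 1 holds.

**Case 3: $s\le s_0$ and $\gamma\le h$.** On $\mathcal K=\{|x_1|\le2r,\ x_2\le\ell\}$, every $F_j$ equals the quadratic $-\frac12x_1^2-\frac r2\xi x_1-gx_2$. Consider the run on this quadratic. Its average is deterministic:
$$\bar x_1^t=\xi\frac r{2n}\big((1+\gamma)^t-1\big),\qquad\bar x_2^t=g\gamma t.$$
In coordinate 1, the vector of deviations from the average satisfies
$$\mathbf e^{t+1}=(W-\Pi)\big((1+\gamma)\mathbf e^t+\xi\tfrac{\gamma r}2\mathbf 1_a\big)+E^t_{\cdot1}.$$
Since $(1+\gamma)\sqrt{1-p}\le1-p/4$, its mean has norm at most $\frac{\gamma r}2\cdot\frac4p\le\frac r2$.

Along a non-constant eigenvector of $W^2$ with eigenvalue $\mu\le1-p$, its variance is at most
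$$\frac{s^2(1-\mu)}{1-(1+\gamma)^2\mu}\le2s^2,$$
because $(2\gamma+\gamma^2)\mu\le p/2\le(1-\mu)/2$. In coordinate 2 the deviations are centered, with variance at most $s^2$.

A union bound shows that, except with probability $4nT\,e^{-r^2/(16s_0^2)}\le4/n^3$, all deviations in both coordinates are at most $r$ up to time $T$. Assume this event.

Let $t^*$ be the first $t$ with $(1+\gamma)^t>2n+1$. For $t<t^*$ we have $|\bar x_1^t|\le r$. We also have $\bar x_2^t\le\ell-r$, since $u/\ln(1+u)$ is increasing. All local models before time $t^*$ thus lie in $\mathcal K$. By induction, the run on each $F_j$ equals the quadratic run up to time $\min(T,t^*)$.

If $T<t^*$, the $J$ executions coincide and alternative 2 holds. If $T\ge t^*$, then $|\bar x_1^{t^*}|>r$. The first coordinate of every node's model then has sign $\xi$ at time $t^*$, and alternative 1 holds. ∎

## D Privacy from a Secret Start

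The error bound in Theorem 7 follows from Theorem 2, since $\gamma T=K$ and $s^2d\le1/K$. We prove privacy.

Fix a victim $a$ and an attacker $v$. For $\theta\in[0,1]$, let $a$ draw a pair $(\xi,\xi')\sim\mathcal D_a\otimes\mathcal D_a'$ in each round and use the loss $(1-\theta)F(\cdot;\xi)+\theta F(\cdot;\xi')$. Convex combinations satisfy the same assumptions as $F$. Let $P_\theta$ be the law of the view. All estimates below are uniform in $\theta$.

Write $F_b^t$ for the sampled loss of node $b$ in round $t$, and set
$$A_b^t=I-\gamma\nabla^2F_b^t(x_b^t),\qquad c^t=-\gamma\big(\nabla F(x_a^t;\xi_a'^t)-\nabla F(x_a^t;\xi_a^t)\big).$$
For $w=(w_0,\dots,w_{T-1})\in\mathbb R^{Td}$, put $w_{-1}=w_T=0$ and
$$V[w]_b^t=\frac1m\big(w_{t-1}-A_b^tw_t\big),\qquad b\in\mathcal H,\quad0\le t\le T.$$
We regard $V[w]$ as a direction in which to move the honest trajectories while keeping the inboxes fixed. Define the symmetric matrix $\mathcal M$ by
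$$w^\top\mathcal Mw=\frac1m\sum_{t=0}^T\sum_{b\in\mathcal H}\|w_{t-1}-A_b^tw_t\|^2 .$$
Differentiating in $w_t$ gives
$$(\mathcal Mw)_t=\sum_b\big(V[w]_b^{t+1}-A_b^tV[w]_b^t\big).\tag{2}$$

### D.1 The Gram matrix

**Lemma 8.** We always have $\|\mathcal M^{-1}\|\le T^2e^{2LK}$. With probability at least $1-e^{-K^2}$, we have $\|\mathcal M^{-1}\|=O(K^{23})$.

*Proof.* Unrolling backwards from $w_T=0$ gives, for every $b$,
$$\|w_t\|\le(1+\gamma L)^T\sum_{i=1}^T\|w_{i-1}-A_b^iw_i\|.$$
Square, sum over $t$ and average over $b$. This proves the first claim. The second takes four steps.

*Step 1: the trajectory moves slowly.* By Lemma 1(a) and a chi-square tail bound, $\|N^t\|_*\le2s\sqrt d\le2$ for all $t\le T$, except with probability $(T+1)e^{-n/2}$. On this event Lemma 1(b) gives $\|U^t-\Pi U^t\|_*=O(\gamma)$, and hence $\|\bar G^t-\nabla f(\bar u^t)\|=O(1)$.

Smoothness gives $f(\bar u^{t+1})\le f(\bar u^t)+\frac\gamma2\|\bar G^t-\nabla f(\bar u^t)\|^2$, so $f(\bar u^t)-\inf f=O(K)$. Using $\|\nabla f\|^2\le2L(f-\inf f)$, we obtain
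$$\|\bar u^{t+1}-\bar u^t\|=O(\gamma\sqrt K),\qquad\|\bar u^t\|\le K^2.\tag{3}$$

*Step 2: passing to expectations.* Let $\mathsf H(x)=\nabla^2F_b^t(x+s\omega)$, where $b$ is uniform in $\mathcal H$, the sample is fresh and $\omega$ is standard Gaussian. Its law does not depend on $t$.

For fixed $t$, the pairs $(N_b^t,F_b^t)$ are independent across $b$, and $N_b^t\sim\mathcal N(0,s^2I)$ by Lemma 1(a). We claim that, except with probability $e^{-\Omega(K^{40})}$,
$$\Big\|\frac1m\sum_b\big(\nabla^2F_b^t(x+N_b^t)\big)^i-\mathbb E\,\mathsf H(x)^i\Big\|=O(K^{-9})\tag{4}$$
for $i\in\{1,2\}$, all $t<T$ and all $\|x\|\le K^2$. To see this, apply Hoeffding's inequality entrywise, with accuracy $K^{-10}$, on a $K^{-10}$-net of size $e^{O(K\ln K)}$. Then use $d\le K$ and the $O(K)$-Lipschitz dependence on $x$.

Fix a trajectory satisfying Step 1 and (4), and a unit vector $w$. With expectations over $\mathsf H$ only, define
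$$B_t=\gamma\,\mathbb E\,\mathsf H(\bar u^t),\qquad\sigma_t^2=\mathbb E\|(\gamma\mathsf H(\bar u^t)-B_t)w_t\|^2,\qquad D_t=w_{t-1}-w_t,$$
$$Q=\sum_{t=0}^T\big(\|D_t+B_tw_t\|^2+\sigma_t^2\big).$$
In $\mathcal M$, replace each $x_b^t$ by $\bar u^t+N_b^t$. By Step 1 and Minkowski's inequality, this changes $\sqrt{w^\top\mathcal Mw}$ by $O(\gamma\cdot K\cdot\gamma)=O(K^{-15})$. Split the resulting form into its empirical mean and variance over $b$, and apply (4) to both parts. This gives
$$Q\le4\,w^\top\mathcal Mw+O(K^{-25}).\tag{5}$$

*Step 3: a changing Hessian has variance.* The $\chi^2$-divergence between $\mathcal N(x',s^2I)$ and $\mathcal N(x,s^2I)$ is $e^{\|x'-x\|^2/s^2}-1$. A change of measure, Cauchy–Schwarz and (3) therefore give
$$\|(B_{t+1}-B_t)w_t\|\le\kappa\,\sigma_t,\qquad\kappa=O(\gamma\sqrt K/s)=O(K^{-6.5}).$$

*Step 4: summation by parts.* Since $B_t$ is symmetric,
$$2\langle D_t,B_tw_t\rangle=\langle w_{t-1},B_tw_{t-1}\rangle-\langle w_t,B_tw_t\rangle-\langle D_t,B_tD_t\rangle.$$
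Sum over $0\le t\le T$. There are no boundary terms, because $w_{-1}=w_T=0$. Also $w_t=\sum_{i>t}D_i$, so $\sum_t\|D_t\|^2\ge T^{-2}$. Hence
$$Q\ge(1-\gamma L)\sum_t\|D_t\|^2+\sum_{t<T}\langle w_t,(B_{t+1}-B_t)w_t\rangle\ge\frac1{2T^2}-\kappa\sqrt Q.$$
Either $Q\ge1/(4T^2)$ or $\sqrt Q\ge1/(4\kappa T^2)$. In both cases $Q=\Omega(K^{-23})$, and (5) finishes the proof. ∎

### D.2 Integration by parts

From now on let $c=(c^t)_{t<T}$, $w=\mathcal M^{-1}c$ and $V=V[w]$. These are functions of the trajectory $\mathbf z=(x^0,z^1,\dots,z^T)$, where $x^0$ lists the honest initial models. With $A^t$ acting node by node, define
$$\zeta^t=V^{t+1}-\Lambda\big(A^tV^t+\mathbf 1_ac^t\big),$$
$$\mathsf S=\operatorname{div}_{\mathbf z}V-\frac{\langle x^0,V^0\rangle}{s^2}-\sum_{t<T}\langle\tilde E^t,\Sigma^+\zeta^t\rangle,$$
where $\Sigma^+$ is the pseudoinverse. By (2) and $\mathcal Mw=c$, each $\zeta^t$ sums to zero over the slots.

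**Lemma 9.** For every event $B$ of the view, $P_\theta(B)$ is absolutely continuous in $\theta$, with derivative $\mathbb E_\theta[\mathbf 1_B\mathsf S]$.

*Proof.* Condition on all samples and on the attacker's randomness. Temporarily replace $\Sigma$ by $\Sigma_\tau=\Sigma+\tau\Pi$, with $\tau>0$.

Equation (1) expresses $\tilde E^t$ as a function of $(\mathbf z,\theta)$. The map $\mathbf z\mapsto(x^0,\tilde E^0,\dots,\tilde E^{T-1})$ is bi-Lipschitz and triangular with unit Jacobian. So $\mathbf z$ has density
$$\pi_\theta(\mathbf z)=C_\tau\exp\Big(-\frac{\|x^0\|^2}{2s^2}-\frac12\sum_t\langle\tilde E^t,\Sigma_\tau^{-1}\tilde E^t\rangle\Big),$$
with $C_\tau$ independent of $\theta$.

The field $V$ does not move the inboxes, so it does not change $q^t$. Hence $(\partial_\theta+V\cdot\nabla)\tilde E^t=\zeta^t$. As $\zeta^t$ sums to zero, $\Sigma_\tau^{-1}\zeta^t=\Sigma^+\zeta^t$. Therefore
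$$\partial_\theta\pi_\theta+\operatorname{div}(\pi_\theta V)=\mathsf S\,\pi_\theta .$$

Multiply by a bounded continuous function $\Psi$ of the inboxes and integrate. By the first claim of Lemma 8, $V$ and its derivative are bounded. Since $\pi_\theta$ has Gaussian decay and $V$ has no inbox component, the divergence integrates to zero. Thus
$$\mathbb E_{\theta_2}\Psi-\mathbb E_{\theta_1}\Psi=\int_{\theta_1}^{\theta_2}\mathbb E_\theta[\Psi\mathsf S]\,d\theta.$$
The function $\mathsf S$ is continuous in the noise, has at most linear growth and does not involve $\tau$. Dominated convergence lets $\tau\to0$.

The resulting identity between finite signed measures extends to all bounded measurable $\Psi$. Averaging over the conditioned variables completes the proof. ∎

**Lemma 10.** Let $\omega$ be standard Gaussian, and let $\varphi$ be a $C^1$ vector field with $\|\varphi\|\le C$ and $\|D\varphi\|_F\le C$ everywhere. Then $Z=\langle\omega,\varphi(\omega)\rangle-\operatorname{div}\varphi(\omega)$ satisfies $\mathbb Ee^{|Z|/(2C)}\le3$.

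*Proof.* For $u=\pm1/(2C)$, the map $\omega\mapsto\omega+u\varphi(\omega)$ is a diffeomorphism. Hence
$$1=\mathbb E\Big[\det(I+uD\varphi)\,e^{-u\langle\omega,\varphi\rangle-u^2\|\varphi\|^2/2}\Big].$$
If $\|A\|_F\le1/2$, the logarithmic series gives $\ln\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2$. So $\mathbb Ee^{-uZ}\le e^{3/8}$ for both signs, and $2e^{3/8}\le3$. ∎

### D.3 Proof of Theorem 7

Expand $w=\sum_jw^{(j)}e_j$ in the standard basis of $\mathbb R^{Td}$, where $Td\le K^{10}$. The product rule gives $\mathsf S=\mathsf S_1+\mathsf S_2+\langle w,\Xi\rangle$, with
$$\mathsf S_1=\sum_{t<T}\langle\tilde E^t,\Sigma^+\Lambda\mathbf 1_ac^t\rangle,\qquad\mathsf S_2=\sum_jV[e_j]\cdot\nabla w^{(j)},$$
$$\Xi_j=\sum_{t=0}^T\Big(\operatorname{div}_{x^t}V[e_j]^t-\langle\tilde E^{t-1},\Sigma^+V[e_j]^t\rangle\Big)+\sum_{t<T}\langle\tilde E^t,\Sigma^+\Lambda A^tV[e_j]^t\rangle.$$
For $t=0$, the first inner product is read as $\langle x^0,V[e_j]^0\rangle/s^2$.

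Put $\mu=\|\mathcal M^{-1}\|$. Since $\|c\|\le\gamma\Delta\sqrt T$, we have $\|w\|=O(\mu K^{-3.5})$.

**The term $\mathsf S_1$.** This is a sum of conditionally Gaussian martingale increments. By Lemma 3, their total variance is at most $T\gamma^2\Delta^2/\nu^2=O(K^{-5})$. So $|\mathsf S_1|=O(K^{-1.5})$, except with probability $2e^{-K^2}$.

**The term $\mathsf S_2$.** The field $V[e_j]$ moves each model at speed at most $2/m$, and only at two time indices. Along it, $\|\dot{\mathcal M}\|=O(\gamma K/m)$ and $\|\dot c\|=O(\gamma/m)$. Since $\dot w=\mathcal M^{-1}(\dot c-\dot{\mathcal M}w)$, summing over $j$ gives
$$|\mathsf S_2|=O\big(K^{-57}\mu(1+\mu)\big).$$

**The vector $\Xi$.** Only two time blocks of $V[e_j]$ are nonzero, so $\Xi_j$ has at most four terms. Each block has Frobenius norm at most $2/\sqrt m$. Its Jacobian is block diagonal with operator norm at most $\gamma K/m$, so that Jacobian has Frobenius norm at most $1/\sqrt m$.

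For a term of the first sum with $t\ge1$, condition on everything before $\tilde E^{t-1}$ and write $\tilde E^{t-1}=\Sigma^{1/2}\omega$. Take $\varphi=(\Sigma^+)^{1/2}V[e_j]^t$. By Lemma 3, Lemma 10 applies with $C=O(K/\sqrt m)=O(K^{-29})$. The divergences in $\omega$ and in $x^t$ differ only by a trace over the $d$ constant directions, which is at most $d\gamma K/m\le1/m$ in absolute value.

For $t=0$, use $x^0=s\omega$ and $\varphi=V[e_j]^0/s$. For a term of the second sum, Lemma 10 applies with a field that is constant given the past. The same bound on $C$ holds in both cases.

Hence $|\Xi_j|=O(K^{-27})$, except with probability $12e^{-K^2}$. By a union bound, $\|\Xi\|=O(K^{-22})$, except with probability $12K^{10}e^{-K^2}$.

**Combining the bounds.** When $\mu=O(K^{23})$ and these bounds hold,
$$|\mathsf S|=O\big(K^{-1.5}+K^{-11}+K^{-2.5}\big)\le1/K.$$
By Lemma 8, $\Pr[|\mathsf S|>1/K]=O(K^{10})e^{-K^2}$.

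The deterministic bound on $\mu$, together with the moment bounds above, gives $\mathbb E\mathsf S^2\le e^{O(K)}$. By Cauchy–Schwarz, $\mathbb E\big[|\mathsf S|\mathbf 1\{|\mathsf S|>1/K\}\big]\le e^{-K^2/3}$ for large $K$. Lemma 9 now yields, for almost every $\theta$,
$$\Big|\frac d{d\theta}P_\theta(B)\Big|\le\frac1KP_\theta(B)+e^{-K^2/3}.$$
Grönwall's inequality gives $P_1(B)\le e^{1/K}P_0(B)+e^{-K}$, and likewise with the datasets exchanged. ∎
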